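\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\tr}{tr}
\newcommand{\eps}{\varepsilon}

\begin{document}

\noindent{\bf\Large Maximin Power for Testing the Equality of\\ Many Covariance Matrices}

\vspace{20pt}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} Suppose that a sample of size $m+1$ is drawn from each of $k$ normal populations of dimension $p$. Guo and Qi \cite{GQ} found the limiting null distribution of Bartlett's likelihood ratio statistic for equal covariance matrices with no restriction on the growth of $k$. We ask whether the test is optimal when $k\to\infty$. Measuring heterogeneity by the Kullback--Leibler distance to the null hypothesis, we determine the exact asymptotic maximin power. The result holds for fixed or growing $p$ and $m$ with $\limsup p/(m+1)<1$, at any growth rate of $k$. The likelihood ratio test, supplemented by a check for outlying groups, attains this power if and only if $(p-1)/m\to0$. In particular it is optimal for univariate samples of any size, but for no fixed $m$ when $p\ge2$. When $m\to\infty$ and $p/m\to y$, its efficiency is given by a variational formula on the real line. The efficiency is about $0.96$ at $y=1/2$ and tends to zero as $y\to1$.

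\section{Introduction}

Experiments with many treatments raise the question whether all groups share one covariance matrix. Often no single group carries much information, and a test has to accumulate weak evidence across groups.

Let $x_{i1},\dots,x_{i,m+1}$, $1\le i\le k$, be independent samples from $N_p(\mu_i,\Sigma_i)$, with all parameters unknown and $1\le p\le m$. The null hypothesis is
\begin{equation}\label{H0}
H_0:\ \Sigma_1=\dots=\Sigma_k .
\end{equation}
Write $S_i$ for the unbiased sample covariance matrices, $\bar S=k^{-1}\sum S_i$ and $\bar\Sigma=k^{-1}\sum\Sigma_i$. Put
\[
T=k\log|\bar S|-\sum_{i=1}^k\log|S_i|,\qquad
D=k\log|\bar\Sigma|-\sum_{i=1}^k\log|\Sigma_i| .
\]
Then $mT=-2\log\Lambda^*$, where $\Lambda^*$ is the modified likelihood ratio of Bartlett \cite{Bart}. The number $mD/2$ is the smallest Kullback--Leibler divergence of the law of $(S_1,\dots,S_k)$ from a law satisfying \eqref{H0}.

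The null distribution of $T$ is well understood. Box \cite{Box} gave a chi-square approximation for fixed $p$ and $k$. Jiang and Yang \cite{JY} proved a central limit theorem for growing $p$, and Dette and D\"ornemann \cite{DD} let $k$ grow as well. Guo and Qi \cite{GQ} removed all conditions on the growth of $k$. Mei, Wang and Yao \cite{MWY} proposed other many-sample tests.

Less is known about optimality. Perlman \cite{Perl} proved that the likelihood ratio test (LRT) is unbiased, Kiefer and Schwartz \cite{KS} showed that tests of this type are Bayes tests, and Hallin and Paindaveine \cite{HP} studied local optimality for fixed $p$ and $k$. In high dimensions the closest results concern a single sample. Cai and Ma \cite{CM} found the minimax rate in the Frobenius norm, using a quadratic test that dominates the LRT on their alternatives. Power envelopes were obtained by Onatski, Moreira and Hallin \cite{OMH} for spiked alternatives, and by Hansen, Ploberger and Tong \cite{HPT} for a dense prior. Han, Jiang and Shen \cite{HJS} expressed the power of the one-sample LRT through Stein's loss and asked for the optimal power curve. We know of no sharp optimality result for \eqref{H0} when $k\to\infty$.

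Since $T$ is the sample version of $D$, one may ask whether it is the best statistic for detecting that $D\ge\delta$. We answer this question by computing the maximin power over all tests (Theorem \ref{t1}) and comparing it with the minimum power of the LRT (Theorems \ref{t2} and \ref{t3}). The alternatives need not commute, have bounded spectra, or have any other structure.

Section \ref{s2} states the theorems, Section \ref{s3} evaluates the efficiency of the LRT, and Section \ref{s4} contains the proofs.

\section{Main results}\label{s2}

Fix $\alpha\in(0,1)$. Let $\Phi$ be the standard normal distribution function, $z_\alpha$ its upper $\alpha$-quantile, $\psi$ the digamma function and $\|\cdot\|$ the operator norm. The maximin power is
\[
\beta^*(\delta)=\sup_\varphi\ \inf_{D\ge\delta}E\varphi ,
\]
where $\varphi$ runs over all randomized tests of level $\alpha$. Let $M$ be the largest eigenvalue among all the matrices $\bar S^{-1}S_i$, a multivariate form of Cochran's statistic \cite{Coch}. The \emph{guarded LRT} rejects when $T>c$ or $M>\log^2k$, with $c$ chosen to give size $\alpha$. The second event has null probability $o(1)$. We write $\beta^L(\delta)$ for the infimum of the power of this test over $D\ge\delta$.

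Define
\[
\ell(\Sigma)=\tr\Sigma-\log|\Sigma|-p,\qquad
s^2(p,m)=\sum_{j=1}^p\psi'\Big(\frac{m+1-j}2\Big)-\frac{2p}m,
\]
and
\begin{equation}\label{v}
v(p,m)=\sup_H\frac{\{E\ell(I+H)\}^2}{E|I-H\tilde H|^{-m/2}-1}.
\end{equation}
Here $H$ is a random symmetric $p\times p$ matrix, not identically zero, with $EH=0$ and $\operatorname{ess\,sup}\|H\|<1$, and $\tilde H$ is an independent copy. The integers $p$ and $m$ may depend on $k$, and we assume that
\begin{equation}\label{cond}
k\to\infty,\qquad 1\le p\le m,\qquad \limsup\frac p{m+1}<1 .
\end{equation}
This allows any fixed $p\le m$.

\begin{theorem}\label{t1}
Under \eqref{cond}, uniformly in $\delta>0$,
\[
\beta^*(\delta)=\Phi\Big(\frac{\delta}{\sqrt{k\,v(p,m)}}-z_\alpha\Big)+o(1),\qquad
\beta^L(\delta)=\Phi\Big(\frac{\delta}{\sqrt{k\,s^2(p,m)}}-z_\alpha\Big)+o(1).
\]
\end{theorem}

To describe $v$ in high dimensions we use the function $\xi(x)=-2\{\log(1-x)+x\}$ of \cite{GQ}, here for all $x<1$. Write
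\[
e^{\xi(x)/4}=(1-x)^{-1/2}e^{-x/2}=1+\sum_{j\ge2}c_jx^j ,
\]
and set
\begin{equation}\label{w}
w(y)=\sup_b\frac{\{E\xi(b)/2\}^2}{Ee^{\xi(b\tilde b/y)/4}-1},\qquad 0<y<1 .
\end{equation}
The random variable $b\not\equiv0$ takes finitely many values in $(-\sqrt y,\sqrt y)$, and $\tilde b$ is an independent copy.

\begin{theorem}\label{t2}
(a) We have $v(1,m)=s^2(1,m)$ for all $m\ge1$, and $0<v(p,m)<s^2(p,m)$ for $2\le p\le m$.

(b) If $p/m\to0$, then $v(p,m)\sim s^2(p,m)\sim p(p+1)/m^2$.

(c) If $m\to\infty$ and $p/m\to y\in(0,1)$, then $s^2(p,m)\to\xi(y)$ and $v(p,m)\to w(y)$. Moreover,
\begin{equation}\label{bounds}
\sup_{0<b<\sqrt y}\frac{\xi(b)^2}{4(e^{\xi(b^2/y)/4}-1)}\ \le\ w(y)\ \le\ \sum_{j\ge2}\frac{y^j}{j^2c_j}\ <\ \xi(y).
\end{equation}
\end{theorem}

\begin{theorem}\label{t3}
Under \eqref{cond}, $\sup_{\delta>0}\{\beta^*(\delta)-\beta^L(\delta)\}\to0$ if and only if $(p-1)/m\to0$.
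\end{theorem}

\noindent{\bf Remark 1.} The check on $M$ is a power enhancement in the sense of \cite{FLY}. It deals with groups that have a very large variance in some direction. If the alternatives are restricted by $\Sigma_i\preceq(\log^3k)\bar\Sigma$, the same proofs give Theorems \ref{t1} and \ref{t3} for the ordinary LRT.

\medskip
\noindent{\bf Remark 2.} Where the LRT is not optimal, $\beta^*$ is approached by tests that use $T+V$. Here $V$ is a sum over groups of a bounded function of the eigenvalues of $W^{-1}S_i$, and $W$ pools a vanishing fraction of the groups. Our upper bound on $\beta^*$ holds even if the common covariance matrix under $H_0$ is known. So estimating this matrix costs nothing asymptotically, however slowly $k$ grows relative to $p$.

\medskip
\noindent{\bf Remark 3.} For $p=1$, Frullani's integral writes $-\log S$, up to affine terms, as a positive mixture of likelihood ratios. For $p\ge2$ this is impossible. The obstruction is related to L\'evy's theorem \cite{Levy} that the Wishart law is not infinitely divisible. Mixture representations of negative powers of $|S|$ go back to \cite{KS}.

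\section{Numerical study}\label{s3}

\subsection{Efficiency of the likelihood ratio test}

For a given heterogeneity per group, $\delta/k$, Theorem \ref{t1} shows that $v/s^2$ is the asymptotic ratio of the numbers of groups needed by the best test and by the LRT to guarantee the same power. Table \ref{tab} evaluates \eqref{bounds}, rounded outwards; no simulation is involved. The two bounds nearly coincide.

\begin{table}[ht]
\centering
\caption{Bounds for the limiting efficiency $w(y)/\xi(y)$}\label{tab}
\begin{tabular}{lcccc}
\hline
$y$ & 0.20 & 0.50 & 0.80 & 0.95\\
\hline
Value of $b$ used & 0.20 & 0.43 & 0.72 & 0.88\\
Lower bound & 0.994 & 0.960 & 0.862 & 0.686\\
Upper bound & 0.996 & 0.965 & 0.867 & 0.702\\
\hline
\end{tabular}
\end{table}

Since $c_j\sim(e\pi j)^{-1/2}$, the series in \eqref{bounds} converges at $y=1$. Thus $w(y)$ stays bounded as $y\uparrow1$, and the efficiency is of exact order $1/|\log(1-y)|$. The divergence of $\xi$ at $1$ therefore reflects a weakness of the LRT and not a difficulty of the testing problem.

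\subsection{Concluding remark}

With many groups, the LRT loses little power unless $p$ is close to $m$. We have not treated unequal sample sizes or sequences with $p/(m+1)\to1$, both of which are covered by the null theory of \cite{GQ}. Also, the correction $V$ comes from a projection argument and is not given in closed form.

\section{Proofs}\label{s4}

Put $\gamma=p/m$. Passing to subsequences, we may assume one of the following:
\[
\text{(A) $p$ and $m$ are fixed;}\qquad \text{(B) }\gamma\to0;\qquad \text{(C) }m\to\infty,\ \gamma\to y\in(0,1).
\]
Let $v_0$ denote $v(p,m)$, $s^2$ and $w(y)$ in the respective cases. Constants $C,c>0$ do not depend on $k$. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_2$ for the $L^2$ norm under the null law, $\langle\cdot,\cdot\rangle$ for either inner product, and $(a)_j$ for the rising factorial.

We may write $S_i=X_iX_i^\top$ with $X_i=\Sigma_i^{1/2}G_i$, where $G,G_1,G_2,\dots$ are independent $p\times m$ matrices of independent $N(0,1/m)$ entries. Put $S^0=GG^\top$ and $t=\ell(S^0)-E\ell(S^0)$, and define $S_i^0$ and $t_i$ likewise. Up to an affine function of $x$, the Wishart integral gives
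\[
\log Ee^{xt}=\sum_{j=1}^p\log\Gamma\Big(\frac{m+1-j}2-x\Big)-p\Big(\frac m2-x\Big)\log\Big(\frac m2-x\Big).
\]
Hence $Et^2=s^2$, and the fourth cumulant is $\sum_j\psi'''(\frac{m+1-j}2)-16p/m^3$. From $\psi'(x)=x^{-1}+x^{-2}/2+O(x^{-3})$ and $\psi'''(x)=2x^{-3}+O(x^{-4})$ we get $s^2\sim p(p+1)/m^2$ in case (B), $s^2\to\xi(y)$ in case (C), and in all cases
\begin{equation}\label{mom}
s\asymp\gamma,\qquad Et^4\le Cs^4 .
\end{equation}
Let $L_H$ be the likelihood ratio of one sample covariance matrix under $\Sigma=I+H$ against $\Sigma=I$. For $\|H\|,\|\tilde H\|<1$, Gaussian integration gives
\begin{equation}\label{ker}
\langle L_H,L_{\tilde H}\rangle=|I-H\tilde H|^{-m/2},\qquad \langle L_H,t\rangle=\ell(I+H).
\end{equation}
If $H$ has law $\pi$ and $L_\pi=\int L_H\,d\pi$, the ratio in \eqref{v} is $\langle t,L_\pi-1\rangle^2/\|L_\pi-1\|_2^2$. In particular $0<v\le s^2$.

We bound the power by product priors chosen through an extremal problem, following the method of Ingster \cite{IS}, and obtain matching tests by convex duality. A related duality in estimation appears in \cite{PW}. Coupling the null and the alternative through $G$ and applying the Poincar\'e inequality is the approach of \cite{HJS}.

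\subsection{Some auxiliary lemmas}

Call a sequence of random matrices $H$ as in \eqref{v} \emph{admissible} if, for some fixed $r>1$ and all large $k$,
\[
r^2\|H\|\le1,\quad \|H\|_F^2\le C\gamma,\quad a:=E\ell(I+H)\ge c\gamma,\quad E|I-r^2H\tilde H|^{-m/2}\le C .
\]
Write $\chi=\|L_\pi-1\|_2$.

\begin{lemma}\label{mix}
If $H$ is admissible and $\delta\asymp\gamma\sqrt k$, then $\beta^*(\delta)\le\Phi\{\delta\chi/(a\sqrt k)-z_\alpha\}+o(1)$.
\end{lemma}

\begin{proof}
Fix $\eta>0$ and let $\rho=(1+\eta)\delta/(ka)\asymp k^{-1/2}$. Take $\Sigma_i=I+H_i$ with the $H_i$ independent, equal to a copy of $H$ with probability $\rho$ and to $0$ otherwise. Then $D=\sum\ell(I+H_i)-k\ell(I+\bar H)$, where $\bar H=k^{-1}\sum H_i$. The sum has mean $(1+\eta)\delta$ and variance at most $C\gamma\delta=o(\delta^2)$. The subtracted term has mean at most $CkE\|\bar H\|_F^2\le C\gamma$. So $P(D\ge\delta)\to1$.

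Given $H_i$, draw $\mu_i$ from $N_p(0,(I-H_i)/(m+1))$, and do the same under the null with $H_i=0$. The sample means are then independent of the $S_i$ and have the same law in both models. The likelihood ratio is therefore $\prod_i\{1+\rho(L_\pi(S_i)-1)\}$.

The Ornstein--Uhlenbeck operator with correlation $r^{-1/2}$ maps $L_{rH}$ to $L_H$, and it is a contraction from $L^2$ to $L^{1+r}$ \cite{Nel}. So $L_\pi$ is bounded in $L^{1+r}$. Also $\chi\ge a/s\ge c$. By Lyapunov's theorem and Taylor expansion, the log-likelihood ratio is asymptotically $N(-k\rho^2\chi^2/2,\,k\rho^2\chi^2)$ under the null. The Neyman--Pearson lemma and Le Cam's third lemma bound the average power by $\Phi(\sqrt k\rho\chi-z_\alpha)+o(1)$. Let $\eta\to0$.
\end{proof}

\begin{lemma}\label{prior}
For each $\eps>0$ there is an admissible $H$ with $a^2/\chi^2\ge(1-\eps)v_0$ for large $k$.
\end{lemma}

\begin{proof}
In case (A) this is the definition of $v$. The other two priors are of types used in \cite{OMH,HPT}.

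In case (B) let $H=\eta\sqrt\gamma\,U$, with $U$ uniform on the unit Frobenius sphere of symmetric matrices. Then $a\sim\eta^2\gamma/2$ and
\[
-\tfrac m2\log|I-H\tilde H|=\tfrac12\eta^2p\tr U\tilde U+O(\gamma p\|U\|^2).
\]
We have $Ee^{x\tr U\tilde U}\le e^{x^2/(p(p+1))}$. Moreover $Ee^{cp\|U\|^2}\le C$, by $E\|U\|\le Cp^{-1/2}$ and concentration on the sphere. Hence $\chi^2\le\exp\{\eta^4p/(4p+4)\}-1+o(1)$ for every fixed $\eta$. This gives admissibility, and the required inequality for small $\eta$.

In case (C) let $H=-b(uu^\top-I/p)$, with $b$ as in \eqref{w} and $u$ an independent uniform unit vector. Then $a\to E\xi(b)/2$. With $x=b\tilde b$ and $\omega=(u^\top\tilde u)^2$,
\[
|I-H\tilde H|=(1-x/p^2)^{p-2}\big[\{1+x(p-1)/p^2\}^2-x\omega\big].
\]
The density of $\omega$ is proportional to $\omega^{-1/2}(1-\omega)^{(p-3)/2}$. The determinant raised to the power $-m/2$ is at most $C(1-\omega)^{-mx_+/2}$, and $x<y$. Substituting $\omega=z/p$ and using dominated convergence, we find that its mean given $x$ tends to $e^{-x/(2y)}(1-x/y)^{-1/2}=e^{\xi(x/y)/4}$. The same holds for $rb$ when $r$ is close to $1$. So $H$ is admissible, and $a^2/\chi^2$ tends to the ratio in \eqref{w}.
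\end{proof}

All the tests below are affine invariant, so in studying their power we take $\bar\Sigma=I$. Put $H_i=\Sigma_i-I$, $R_i=\Sigma_i^{1/2}-I$, $\ell_i=\ell(\Sigma_i)$ and $\kappa=\log^3k$. Call $(\Sigma_1,\dots,\Sigma_k)$ \emph{regular} if $\max_i\|\Sigma_i\|\le\kappa$. In that case
\begin{equation}\label{basic}
\sum H_i=0,\qquad \sum\ell_i=D,\qquad \|R_i\|_F^2\le\ell_i,\qquad \|H_i\|_F^2\le C\kappa\ell_i .
\end{equation}
Let $\mathcal I$ be a uniformly random subset of $\{1,\dots,k\}$ of size $k_1$, independent of the data. Let $W$, $W^0$ and $\bar H$ be the averages of $S_i$, $S_i^0$ and $H_i$ over $\mathcal I$. Note that $W^0$ is independent of $\mathcal I$.

Orthogonal conjugation acts irreducibly on the traceless symmetric matrices. So if $Q$ is a random such matrix with an invariant law, then for fixed symmetric $R$,
\begin{equation}\label{iso}
E\langle Q,R\rangle^2\le p^{-1}E\|Q\|_F^2\,\|R\|_F^2 .
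\end{equation}

\begin{lemma}\label{pool}
Consider a regular sequence, and suppose that either (i) $k_1=k$, or (ii) $k_1=\lceil k^{0.9}\rceil$, $D=O(\sqrt k)$ and $\gamma\asymp1$. With probability tending to one,
\[
\|W-I\|\le k^{-0.4},\qquad \|W^0-I\|\le\sqrt\gamma\,k^{-0.4},
\]
and under (ii) also $\|W-W^0\|_F\le k^{-0.6}$.

Further, let $\nu$ be a conjugation invariant $C^2$ function on $\{\|W-I\|\le1/2\}$ with $\nabla\nu(I)=0$ and $|d^2\nu[U,U]|\le C\|U\|_F^2$. Under (ii) assume that $\nu$ is homogeneous of degree $0$. Then there are constants $\nu_0$, not depending on the $\Sigma_i$, such that
\[
k\{\nu(W)-\nu_0\}=o_P(D+\gamma\sqrt k).
\]
\end{lemma}

\begin{proof}
The bound on $W^0$ follows from the standard estimate $\|W^0-I\|=O_P(\sqrt{\gamma/k_1})$. Under (i), Bernstein's inequality gives $P(|u^\top Wu-1|>x)\le2e^{-ckmx^2/\kappa}$ for unit $u$ and $x\le1$, and a net of $9^p$ points gives the bound on $W$. With $N_i=S_i^0-I$,
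\[
W-W^0=\bar H+k_1^{-1}\sum_{i\in\mathcal I}(R_iN_i\Sigma_i^{1/2}+N_iR_i).
\]
Since $EN_i^2=(p+1)I/m$, \eqref{basic} yields
\begin{equation}\label{diff}
E\|\bar H\|_F^2+E\|W-W^0\|_F^2\le C\kappa D/(kk_1).
\end{equation}
This proves the remaining bounds under (ii).

Put $r=\sqrt\gamma k^{-0.4}$ and work on the event $\|W^0-I\|\le r$. There $\nu(W^0)$ is a $Cr\sqrt{p/k_1}$-Lipschitz function of $(G_i)_{i\in\mathcal I}$. Let $\nu_0$ be the mean of a Lipschitz extension. The Gaussian Poincar\'e inequality gives $k\{\nu(W^0)-\nu_0\}=O_P(\gamma k^{0.15})$. By Taylor's formula and \eqref{diff}, it remains to bound $k\langle Q,W-W^0\rangle$, where $Q=\nabla\nu(W^0)$.

By invariance, $Q$ is diagonal when $W^0$ is. Exchanging two coordinates shows that $|Q_{aa}-Q_{bb}|\le C|W^0_{aa}-W^0_{bb}|$. Together with $\|Q\|_F\le Cr\sqrt p$, this gives $\|Q\|\le Cr$.

Given $\mathcal I$ and $W^0$, we have $S_i^0=k_1(W^0)^{1/2}U_iU_i^\top(W^0)^{1/2}$, where the $U_i$ are the $p\times m$ blocks of the first $p$ rows of a Haar matrix in $SO(k_1m)$. Now
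\[
\langle Q,W-W^0\rangle=k_1^{-1}\sum_{i\in\mathcal I}\langle\Sigma_i^{1/2}Q\Sigma_i^{1/2}-Q,\,S_i^0\rangle .
\]
Its conditional mean is $\langle QW^0,\bar H\rangle+O(rk_1^{-1}\sum_{\mathcal I}\ell_i)$. The Poincar\'e constant of $SO(N)$ is $O(1/N)$ \cite{Meck}, so its conditional variance is at most $C\kappa m^{-1}k_1^{-2}\sum_{\mathcal I}\ell_i$. Hence
\[
k\langle Q,W-W^0\rangle=k\langle QW^0,\bar H\rangle+O_P\big(rD+\sqrt{\kappa k^{0.1}\gamma D}\big).
\]
The error is $o_P(D+\gamma\sqrt k)$, because $\sqrt{\gamma D}\le k^{-1/4}(D+\gamma\sqrt k)$. Under (i), $\bar H=0$. Under (ii), homogeneity gives $\tr QW^0=0$, so \eqref{iso} and \eqref{diff} give $k\langle QW^0,\bar H\rangle=o_P(1)$.
\end{proof}

\begin{lemma}\label{lrt}
There are constants $T_0$, not depending on the $\Sigma_i$, such that along regular sequences
\[
T=T_0+\sum t_i+D+o_P(D+s\sqrt k).
\]
Moreover, $P(M>\log^2k)$ tends to $1$ if $\max\|\Sigma_i\|>\kappa$, and to $0$ if $\max\|\Sigma_i\|\le2$.
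\end{lemma}

\begin{proof}
We have
\[
T=\sum\ell(S_i)-k\ell(\bar S)=\sum\ell(S_i^0)+D+\sum\tr H_i(S_i^0-I)-k\ell(\bar S).
\]
The last sum is centered and has variance $2m^{-1}\sum\|H_i\|_F^2\le C\kappa\gamma D$. Apply Lemma \ref{pool}(i) with $\nu=\ell$.

If $u^\top\Sigma_iu>\kappa$ for a unit vector $u$, then $M\ge u^\top S_iu/u^\top\bar Su$. The numerator is at least $\kappa\chi_m^2/m$ and the denominator has mean $1$, so $M>\log^2k$ with probability tending to one. If $\max\|\Sigma_i\|\le2$, Gaussian concentration gives $\max\|S_i\|=O_P(\log k)$, while $\|\bar S-I\|=o_P(1)$.
\end{proof}

We now look for a correction that reduces the variance of $t$ without reducing its mean under any alternative. In case (A), let $E_\Sigma$ denote expectation for one sample covariance matrix $S$ with mean $\Sigma$. Put $g_H=L_H-1-\frac m2\tr H(S-I)$, and let $\mathcal K$ be the closed convex cone in $L^2$ generated by $\{g_H:\|H\|<1\}$. By \eqref{ker}, $t$ and $g_H$ are orthogonal to all affine functions of $S$. We claim that
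\begin{equation}\label{cone}
\langle t,g\rangle\le\sqrt v\,\|g\|_2,\qquad g\in\mathcal K .
\end{equation}
Indeed, to a finite sum $\sum\pi_ag_{H_a}$ we may add $\eta^{-1}g_{-\eta\sum\pi_aH_a}$, whose norm is $O(\eta)$. The result is a multiple of $L_\pi-1$ for a centered law $\pi$, to which \eqref{v} applies.

\begin{lemma}\label{dualA}
In case (A), for each $\eps>0$ there is a conjugation invariant polynomial $f(S)$ with $\|t+f\|_2\le\sqrt v+\eps$ and $E_\Sigma f\ge E_If=0$ for all $\Sigma$.
\end{lemma}

\begin{proof}
Let $g$ be the projection of $t$ on $\mathcal K$ and put $h=g-t$. Then $\|g\|_2^2=\langle t,g\rangle$, so $\|t+h\|_2\le\sqrt v$. Also $\langle h,L_H\rangle=\langle h,g_H\rangle\ge0$ for $\|H\|<1$.

Expand $L_{zH}=\sum_jz^jL_{H,j}$. Each $L_{H,j}$ is a polynomial in $S$ of degree at most $j$, and by \eqref{ker} those with different $j$ are orthogonal. They span $L^2$ because the Wishart family is complete. Let $h=\sum_{j\ge2}h_j$ be the corresponding decomposition. Then $E_{I+H}h_j=\langle h,L_{H,j}\rangle$ whenever $I+H$ is positive definite, since both sides are polynomials in $H$ that agree near $0$.

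Fix $r>1$. By \eqref{ker} and homogeneity, $\|L_{H,j}\|_2\le C_r(r\|H\|)^j$. Put $f_N=\sum_{j\le N}r^{-4j}h_j$ and $x=\|H\|/r^2$. The $j$th term has mean at most $C_r(x/r)^j$ in absolute value. If $x\le1$, the full series of means equals $\langle h,L_{H/r^4}\rangle\ge0$, and we bound its tail. If $x>1$, we bound the partial sum. In both cases
\[
E_{I+H}f_N\ge-C_r(\|H\|/r^2)^N .
\]
For a unit vector $u$, the polynomial $N!\,L_{uu^\top,N}/(m/2)_N$ has mean $(u^\top Hu)^N$ and squared norm $N!/(m/2)_N=O(N)$. Let $e_N$ be its average over $u$. For even $N$ we have $E_{I+H}e_N\ge c_r(\|H\|/r)^N$, because $|u^\top Hu|\ge\|H\|/r$ on a cap of measure at least $c_r$. Thus $f_N+(C_r/c_r)r^{-N}e_N$ has nonnegative mean everywhere and mean zero at $I$. It tends to $h$ in $L^2$ if we let $N\to\infty$ and then $r\downarrow1$. Finally, average over conjugations, which does not increase $\|t+f\|_2$.
\end{proof}

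In case (C) we first work in a Gaussian limit model. Let $Z_j\sim N(0,2jy^j)$, $j\ge2$, be independent, and put $t_\infty=\sum Z_j/j$. For a finite real sequence $\mathbf b=(b_a)$, let $\theta_j(\mathbf b)=\sum_ab_a^j$.

\begin{lemma}\label{dualC}
For each $\eps>0$ there is a polynomial $f$ in finitely many $Z_j$ with $\|t_\infty+f\|_2\le\sqrt{w(y)}+\eps$ and $Ef(Z+\theta(\mathbf b))\ge Ef(Z)=0$ for all $\mathbf b$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the cone of polynomials with the second property, and let $g$ be the element of least norm in the closure of $t_\infty+\mathcal C$. Then $\langle g,f\rangle\ge0$ on $\mathcal C$, and $\|g\|_2^2=\langle g,t_\infty\rangle$. It suffices to show that $\langle g,t_\infty\rangle^2\le w(y)\|g\|_2^2$.

Each polynomial $P(\theta)$ with $P(0)=0$ equals $Ef(Z+\theta)$ for a unique polynomial $f$. Set $\mathcal L(P)=\langle g,f\rangle$. Then $\mathcal L(P)\ge0$ whenever $P(\theta(\mathbf b))\ge0$ for all $\mathbf b$. Apply this to $\sum_ab_a^2q(b_a)^2$ for arbitrary polynomials $q$. By Hamburger's theorem there is a finite measure $\rho$ with
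\[
\mathcal L(\theta_j)=\langle g,Z_j\rangle=\int b^{j-2}\,d\rho(b),\qquad j\ge2 .
\]
These moments are $O(\sqrt j\,y^{j/2})$, so $\rho$ is carried by $[-\sqrt y,\sqrt y]$. It follows that $\langle g,t_\infty\rangle=\int\xi(b)/(2b^2)\,d\rho$, where integrands are extended to $b=0$ by continuity.

Fix $r\in(0,1)$ and an even $J$. The polynomial $\xi_J(x)=2\sum_{j=2}^Jx^j/j$ is nonnegative on $\mathbb R$, since its derivative has the sign of $x$. Put
\[
K(\theta,\tilde\theta)=\sum_{j=2}^J\frac{r^{2j}\theta_j\tilde\theta_j}{2jy^j},
\qquad\text{so that}\qquad
K(\theta(\mathbf b),\theta(\tilde{\mathbf b}))=\sum_{a,a'}\tfrac14\xi_J(r^2b_a\tilde b_{a'}/y).
\]
Bessel's inequality for the Hermite polynomials in $Z_2,\dots,Z_J$ gives
\[
\|g\|_2^2\ge\sum_{N\ge1}(\mathcal L\otimes\mathcal L)(K^N)/N! .
\]
The difference $K^N-\sum_{a,a'}\{\frac14\xi_J(r^2b_a\tilde b_{a'}/y)\}^N$ is nonnegative. It is a polynomial in $(\theta,\tilde\theta)$ that vanishes when $\theta=0$ or $\tilde\theta=0$. Applying $\mathcal L$ in one variable at a time shows that $\mathcal L\otimes\mathcal L$ is nonnegative on it. Summing over $N$ and letting $J\to\infty$, we get
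\[
\|g\|_2^2\ge\iint\frac{e^{\xi(r^2b\tilde b/y)/4}-1}{b^2\tilde b^2}\,d\rho(b)\,d\rho(\tilde b)
\ge\frac1{w(y)}\Big(\int\frac{\xi(rb)}{2b^2}\,d\rho\Big)^2 .
\]
For finitely supported $\rho$ with no atom at $0$, the last step is \eqref{w}, applied to $rb$ under the normalized measure $b^{-2}d\rho$. It extends to general $\rho$ by weak approximation. Let $r\uparrow1$.
\end{proof}

From now on, in case (C), $Z=(Z_2,\dots,Z_J)$ consists of the variables that occur in $f$. For a positive definite $\Sigma$ of any order $p$, put
\[
\theta_j(\Sigma)=\tr(I-p\Sigma/\tr\Sigma)^j,\qquad E_\Sigma h=Eh(Z+\theta(\Sigma)).
\]
Normalizing the trace does not increase $\ell$, so $|\theta(\Sigma)|\le C_K\ell(\Sigma)$ when $\ell(\Sigma)\le K$. In case (A) write $t_\infty=t$.

\begin{lemma}\label{trunc}
In cases (A) and (C), for each $\eps>0$ there is a smooth function $F$, constant outside a compact set, such that $E_IF=0$,
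\[
\|t_\infty+F\|_2\le\sqrt{v_0}+\eps,\qquad\text{and}\qquad E_\Sigma F\ge-\eps\ell(\Sigma)\quad\text{for all }\Sigma .
\]
In case (A), $F$ is conjugation invariant.
\end{lemma}

\begin{proof}
Take $f$ from Lemma \ref{dualA} or \ref{dualC} with $\eps/2$, and let $\eta>0$ be small. Choose $N$ and a smooth $f_1\ge\max(f,-N)$ of polynomial growth with $\|f_1-f\|_2\le\eta$. Put $F=\zeta\cdot(f_1+N)-N$, where $0\le\zeta\le1$ is a smooth cutoff with compact support. In case (A) take $f_1$ and $\zeta$ invariant. Moments are bounded uniformly on $\{\ell(\Sigma)\le N/\eta\}$. So if $\zeta=1$ on a large enough ball, then $E_\Sigma(F-f_1)^2\le\eta^2$ on that set. Outside it we use $F\ge-N$. Thus
\begin{equation}\label{tr1}
\|F-f\|_2\le C\eta,\qquad E_\Sigma F\ge-C\eta\max\{1,\ell(\Sigma)\}.
\end{equation}
In case (A), add an $O(\eta)$ multiple of a fixed smooth, compactly supported, invariant function to make $F$ uncorrelated with $\tr S$. By invariance $F$ is then uncorrelated with every entry of $S$, as is $f$. In both cases subtract the constant $E_IF=O(\eta)$. These changes preserve \eqref{tr1}.

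There is a fixed $c>0$ such that $|E_\Sigma(F-f)|\le C\|F-f\|_2\,\ell(\Sigma)$ for $\ell(\Sigma)\le c$. This follows from the Cauchy--Schwarz inequality, using $\|g_H\|_2\le C\|H\|_F^2$ in case (A) and $|\theta|\le C\ell$ in case (C). For $\ell(\Sigma)>c$ use \eqref{tr1}. So $E_\Sigma F\ge-C\eta\ell(\Sigma)$ for all $\Sigma$, with $C$ independent of $\eta$.
\end{proof}

The next lemma realizes the limit model by statistics. It uses the known diagonalization of Wishart fluctuations by Chebyshev polynomials; see \cite{KMS}. In case (C), define polynomials $q_j$ by
\[
q_j(1+y-2\sqrt y\cos\phi)=2y^{j/2}\cos j\phi .
\]
For a nonzero matrix $X$ with $p$ rows, let $Y_j(X)=\tr q_j(pXX^\top/\|X\|_F^2)$ and $Y=(Y_2,\dots,Y_J)$. For a $p\times p$ matrix $B$, and $F$ from Lemma \ref{trunc}, put
\[
\bar Y(B)=EY(BG),\qquad \hat Y(B)=Y(BG)-\bar Y(B),\qquad \Psi_B(\vartheta)=EF(\hat Y(B)+\vartheta).
\]

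\begin{lemma}\label{spec}
In case (C) the following hold. In (a) and (b), the singular values of $B+xU$, $0\le x\le1$, are confined to a fixed compact subset of $(0,\infty)$.

(a) We have $\nabla\bar Y(I)=0$, and each component of $\bar Y$ satisfies, at $B$,
\begin{equation}\label{der}
\begin{gathered}
\|\nabla\bar Y\|\le C,\qquad |d^2\bar Y[U_1,U_2]|\le C\|U_1\|_F\|U_2\|_F,\\
|d^3\bar Y[U_1,U_2,U_3]|\le C\|U_1\|\,\|U_2\|_F\|U_3\|_F .
\end{gathered}
\end{equation}

(b) We have $\|\hat Y(B+U)-\hat Y(B)\|_2\le Cm^{-1/2}\|U\|_F$ and
\[
\Psi_{B+U}(\vartheta)=\Psi_B(\vartheta)+A_B(U)+O\big(m^{-1/2}\|U\|_F(\|U\|+|\vartheta|)\big),
\]
where $A_B$ is linear, $|A_B(U)|\le Cm^{-1/2}\|U\|_F$, and $A_I=0$.

(c) The vector $(t,\hat Y(I))$ converges in distribution to $(t_\infty,Z)$.

(d) For fixed $K$, uniformly over $\ell(\Sigma)\le K$, we have $\bar Y(\Sigma^{1/2})-\bar Y(I)=\theta(\Sigma)+o(\ell(\Sigma))$.
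\end{lemma}

\begin{proof}
(a) Each $Y_j$ is a fixed linear combination of the functions $pu_n/u_1^n$, where $u_n=p^{-1}\tr(XX^\top)^n$. For bounded $\|X\|$, the function $pu_n$ satisfies the bounds \eqref{der}. In particular $|du_n[U]|\le Cp^{-1/2}\|U\|_F\le C\|U\|$. By the chain rule $Y$ satisfies \eqref{der}, with $C$ a polynomial in $\|X\|$ and $1/u_1$. At $X=BG$ these two quantities have bounded moments of each fixed order, which gives \eqref{der} for $\bar Y$. The function $\bar Y$ is homogeneous of degree $0$ and invariant under orthogonal multiplication on either side. Its gradient at $I$ is therefore a traceless multiple of $I$, hence zero.

(b) Regard the first and second derivatives of $x\mapsto Y((B+xU)G)$ as functions of $G$. By the bounds just proved, their gradients have $L^2$ norms at most $C\|U\|_F$ and $C\|U\|\|U\|_F$. By the Poincar\'e inequality, the first and second derivatives of $x\mapsto\hat Y(B+xU)$ have $L^2$ norms at most $Cm^{-1/2}\|U\|_F$ and $Cm^{-1/2}\|U\|\|U\|_F$. Taylor's formula and $\|U\|_F\le\sqrt m\|U\|$ now give the expansion, with $A_B(U)=E\{\nabla F(\hat Y(B))\cdot d\hat Y(B)[U]\}$. The functional $A_I$ is the derivative of $B\mapsto\Psi_B(0)$ at $I$, and it vanishes by the symmetry used in (a).

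(c) Let $\mathsf M$ be the Marchenko--Pastur law with ratio $y$. Then $x\,d\mathsf M(x)$ is the semicircle law with mean $1+y$ and variance $y$, so $\int xq_j'(x)\,d\mathsf M=0$ for $j\ge2$. Suppose that $\tr\Sigma=p$ and $\ell(\Sigma)\le K$, and put $S=\Sigma^{1/2}S^0\Sigma^{1/2}$. The spectral distribution of $S$ tends to $\mathsf M$, and $\tr S-p$ has bounded moments. Expanding in $u_1-1$ gives, uniformly in $\Sigma$,
\begin{equation}\label{norm}
Y_j(\Sigma^{1/2}G)=\tr q_j(S)-(\tr S-p)\,p^{-1}\tr Sq_j'(S)+O_{L^1}(p^{-1})=\tr q_j(S)+o_{L^1}(1).
\end{equation}
We use the theorem of Bai and Silverstein \cite{BS} in its Chebyshev form. Suppose that $h$ is analytic near the support of $\mathsf M$, with $h(1+y-2\sqrt y\cos\phi)=\sum a_j\cos j\phi$. Then finitely many such statistics $\tr h(S^0)$, suitably centered, are jointly asymptotically normal with covariances $\frac12\sum ja_j\tilde a_j$. Our statistics have bounded variances, so we may center them at their means. Since $x-\log x=1+y+\sum_{j\ge2}q_j(x)/j$ on the support, (c) follows.

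(d) By Wick's formula, $p^{-1}E\tr q_j(S)$ is a polynomial in the numbers $p^{-1}\tr(I-\Sigma)^n$, $n\le j$, whose coefficients converge as $m\to\infty$. So, as long as these traces $\tr(I-\Sigma)^n$ stay bounded,
\[
E\tr q_j(S)-E\tr q_j(S^0)=\sum_{n=1}^je_{jn}\tr(I-\Sigma)^n+o(1)
\]
for some constants $e_{jn}$. To identify them, take $\Sigma=I-buu^\top$ with $u$ a unit vector, and let $\Delta_j=\tr q_j(S)-\tr q_j(S^0)$. For small complex $\omega\ne0$ put $z=1+y-1/\omega-y\omega$. Then, in probability and locally uniformly in $\omega$,
\[
\frac{|S-zI|}{|S^0-zI|}=1-b\,u^\top S^0(S^0-zI)^{-1}u\ \longrightarrow\ 1-b\int\frac{x\,d\mathsf M}{x-z}=1-b\omega .
\]
Since $\log\{\omega(x-z)\}=-\sum_{j\ge1}q_j(x)\omega^j/j$, comparing coefficients gives $\Delta_j\to b^j$ in probability. Also $|\Delta_j|$ is bounded by a polynomial in $\|S^0\|$. Hence $e_{jn}=1$ for $n=j$, and $e_{jn}=0$ otherwise.

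For symmetric $R$ let $e(R)=\bar Y(I+R)-\bar Y(I)-\theta((I+R)^2)$. By \eqref{norm} and scale invariance, $|e|\le\eta_k$ on $\{\ell((I+R)^2)\le K\}$ for some $\eta_k\to0$. Furthermore $e(0)=0$ and $de(0)=0$. The third derivative of $e$ is bounded near $0$, because $\theta$ has the same form as $Y$. Taylor's formula on the sphere $\|R\|_F=\eta_k^{1/3}$ shows that $d^2e(0)=O(\eta_k^{1/3})$. Thus $|e(R)|\le C\eta_k^{1/3}\|R\|_F^2$ both inside and outside that sphere. Finally, $\|R\|_F^2\le\ell(\Sigma)$ for $R=\Sigma^{1/2}-I$.
\end{proof}

We can now define the correction. Take $k_1=\lceil k^{0.9}\rceil$ and $B=W^{-1/2}$. In case (C), Lemma \ref{spec}(a) and the power series of $W^{-1/2}$ show that Lemma \ref{pool}(ii) applies to each component of $\nu(W)=\bar Y(W^{-1/2})$. Let $\nu_0$ be the resulting vector of constants. Put
\[
\begin{array}{lll}
F_i=F(BS_iB),& F_i^0=F(S_i^0)&\text{in case (A)},\\[2pt]
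F_i=F(Y(BX_i)-\nu_0),& F_i^0=F(Y(G_i)-\bar Y(I))&\text{in case (C)},
\end{array}
\]
and $V=\sum_{i\notin\mathcal I}F_i$. Each $F_i$ depends only on the eigenvalues of $W^{-1}S_i$, so $V$ is an affine invariant statistic.

\begin{lemma}\label{plug}
In cases (A) and (C), along regular sequences with $D=O(\sqrt k)$,
\[
V-\sum_{i\notin\mathcal I}F_i^0\ge-\eps D-o_P(\sqrt k).
\]
Under $H_0$ the left side is $o_P(\sqrt k)$.
\end{lemma}

\begin{proof}
Choose $K\ge1$ with $2\sup|F|\le\eps K$. If $\ell_i>K$, then $F_i-F_i^0\ge-\eps\ell_i$. Unmarked sums below run over $\{i\notin\mathcal I:\ell_i\le K\}$. First we show that
\begin{equation}\label{sumR}
\Big\|\sum R_i\Big\|_F=O_P(\sqrt k).
\end{equation}
By \eqref{basic}, $\sum_{i=1}^kR_i=-\frac12\sum_{i=1}^kR_i^2$ has Frobenius norm at most $D/2$. The terms with $\ell_i>K$ have total norm at most $D$. Removing the random set $\mathcal I$ from the remaining sum multiplies its mean by $1-k_1/k$ and adds a fluctuation of mean square at most $D$. This proves \eqref{sumR}.

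Condition on $\mathcal I$ and $(G_i)_{i\in\mathcal I}$, and work on the event in Lemma \ref{pool}, where $\|B-I\|\le Ck^{-0.4}$. The differences $F_i-F_i^0$ are then independent. It suffices to show that $\sum(F_i-F_i^0)$ has conditional variance $o_P(k)$ and conditional mean
\begin{equation}\label{target}
\sum E_{\Sigma_i}F+o_P(\sqrt k),
\end{equation}
since Lemma \ref{trunc} then gives both assertions.

In case (A), $\Psi(B)=EF(BS^0B^\top)$ is smooth, $\Psi(I)=0$, and $\Psi(B)\ge-\eps\ell(BB^\top)$. So $\nabla\Psi(I)=0$, and
\[
\Psi(B+BR_i)=\Psi(I+R_i)+d\Psi(B)[BR_i]+O(k^{-0.8}+k^{-0.4}\ell_i).
\]
As $d\Psi(B)=O(k^{-0.4})$, \eqref{target} follows from \eqref{sumR}. The conditional variance is at most $C\sum(k^{-0.8}+\ell_i)=o(k)$.

In case (C), the conditional mean of $F_i$ is $\Psi_{B+BR_i}(\vartheta_i)$, where $\vartheta_i=\bar Y(B+BR_i)-\nu_0$. By \eqref{der}, the second-order Taylor remainders of $\bar Y(B+BR_i)$ and $\bar Y(I+R_i)$ differ by $O(\|B-I\|\ell_i)$. With $\theta^i=\theta(\Sigma_i)$, Lemma \ref{spec}(d) therefore gives
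\[
\vartheta_i=\theta^i+e_0+\lambda_i+o(\ell_i),\qquad e_0=\nu(W)-\nu_0,\qquad \lambda_i=d\bar Y(B)[BR_i].
\]
By Lemma \ref{pool}, $e_0=o_P(k^{-1/2})$.

Each component of $\lambda_i$ has the form $\langle Q(W),R_i\rangle$, where $Q(W)=B\nabla\bar Y_j(B)$. The symmetries of $\bar Y$ show that $Q(W)$ is symmetric, traceless and equivariant under conjugation. By Lemma \ref{spec}(a), $Q(I)=0$ and $Q$ is Lipschitz in the Frobenius norm. Replace $W$ by $W^0$, at a cost of $O(k^{-0.6})$ in that norm, and apply \eqref{iso} to $Q(W^0)1\{\|W^0-I\|\le k^{-0.4}\}$. Together with \eqref{sumR}, this gives
\begin{equation}\label{lin}
\sum\lambda_i=O_P(k^{0.1}),\qquad \sum|\lambda_i|^2=O_P(k^{-0.3}),\qquad \sum|\vartheta_i|^2=O_P(\sqrt k).
\end{equation}
By Lemma \ref{spec}(b), \eqref{sumR} and \eqref{lin},
\[
\sum\Psi_{B+BR_i}(\vartheta_i)=\sum\Psi_B(\vartheta_i)+O_P(\sqrt{k/m}).
\]
Next,
\[
\Psi_B(\vartheta_i)=\Psi_B(\theta^i)+\nabla\Psi_B(0)\cdot\lambda_i+O(|e_0|+|\lambda_i|^2+|\lambda_i||\theta^i|)+o(\ell_i).
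\]
By \eqref{lin} and the Cauchy--Schwarz inequality, the terms after the first sum to $o_P(\sqrt k)$. By Lemma \ref{spec}(b) and (c), $\nabla\Psi_B(\vartheta)\to E\nabla F(Z+\vartheta)$ uniformly in $\vartheta$. Hence $\Psi_B(\theta^i)=\Psi_B(0)+E_{\Sigma_i}F+o(\ell_i)$. Finally, $A_I=0$ gives $\Psi_B(0)=\Psi_I(0)+O(k^{-0.8})$, and $\Psi_I(0)=EF_i^0$. This proves \eqref{target}. By Lemma \ref{spec}(b), the conditional variance is at most $C\sum(k^{-0.8}+\ell_i+|\vartheta_i|^2)=O_P(\sqrt k)$.
\end{proof}

\subsection{Proofs of the main results}

\noindent{\bf Proof of Theorem \ref{t1}.}
All the functions involved are nondecreasing in $\delta$ and are bounded above by $1$. They are also at least $\alpha-o(1)$; for $\beta^L$ this follows from Lemma \ref{lrt} and \eqref{mom}. So it suffices to prove convergence when $\delta$ is a fixed positive multiple of the relevant denominator.

By Lemma \ref{lrt} and \eqref{mom}, the power of the guarded LRT is at least $\Phi\{D/(s\sqrt k)-z_\alpha\}-o(1)$ along every sequence of alternatives. Equality holds if $\max\|\Sigma_i\|\le2$. The alternatives $(xI,I,\dots,I)$, $0<x<1$, satisfy this bound after normalization and produce every positive value of $D$. This proves the formula for $\beta^L$.

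Now let $\delta=x\sqrt{kv_0}$ with $x>0$ fixed. Lemmas \ref{mix} and \ref{prior} give $\limsup\beta^*(\delta)\le\Phi(x-z_\alpha)$. In case (B) the guarded LRT attains this bound. In cases (A) and (C), take $\eps<\alpha/2$ and reject $H_0$ when at least one of the following occurs:
\begin{itemize}
\item $M>\log^2k$;
\item $T$ exceeds its upper null quantile of order $\eps$;
\item $T+V$ exceeds its upper null quantile of order $\alpha-2\eps$.
\end{itemize}
This test has level $\alpha$ for large $k$. Consider any sequence of alternatives with $D\ge\delta$, and pass to a subsequence. If the alternatives are not regular, or if $D/\sqrt k\to\infty$, the power tends to $1$ by Lemma \ref{lrt}. Otherwise we may assume that they are regular with $D=O(\sqrt k)$. Lemmas \ref{lrt} and \ref{plug} then give
\[
T+V\ge T_0+\sum_{i=1}^kt_i+\sum_{i\notin\mathcal I}F_i^0+(1-\eps)D-o_P(\sqrt k),
\]
with equality up to $o_P(\sqrt k)$ under $H_0$. By \eqref{mom} and Lemma \ref{spec}(c), the two sums together, centered and divided by $\sqrt k$, converge to $N(0,\tau^2)$, where $\tau=\|t_\infty+F\|_2\le\sqrt{v_0}+\eps$. We have $\tau>0$ because $F$ is bounded and $t_\infty$ is not. Therefore
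\[
\liminf\beta^*(\delta)\ge\Phi\Big(\frac{(1-\eps)x\sqrt{v_0}}{\sqrt{v_0}+\eps}-z_{\alpha-2\eps}\Big).
\]
Letting $\eps\to0$ proves the formula for $\beta^*$ with $v_0$ in place of $v(p,m)$.

It remains to show that
\begin{equation}\label{vv}
v(p,m)\sim v_0 .
\end{equation}
Lemma \ref{prior} gives $\liminf v/v_0\ge1$, and $v\le v_0$ in cases (A) and (B). In case (C), regard $F^0=F(Y(G)-\bar Y(I))$ as a function of the sample covariance matrix, and take $K$ as in Lemma \ref{plug}. For $\ell(\Sigma)\le K$, Lemma \ref{spec}(b)--(d) with $B=I$ shows that changing the population covariance from $I$ to $\Sigma$ changes the mean of $F^0$ by $E_\Sigma F+o(\ell(\Sigma))$. For $\ell(\Sigma)>K$ the change is at least $-\eps\ell(\Sigma)$. So for large $k$ and every $H$ in \eqref{v},
\[
(1-2\eps)E\ell(I+H)\le\langle t+F^0-EF^0,\,L_\pi-1\rangle\le(\tau+o(1))\|L_\pi-1\|_2 .
\]
Letting $\eps\to0$ gives $\limsup v\le w(y)$, which proves \eqref{vv}. \hfill$\square$

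\bigskip
\noindent{\bf Proof of Theorem \ref{t2}.}
(a) Put $a=m/2$. For $p=1$ consider
\[
g=\int_\eta^{1-\eta}g_{-b}\,b^{-1}(1-b)^{a-1}\,db\in\mathcal K .
\]
By \eqref{ker}, $\langle t,g_{-b}\rangle=\sum_{j\ge2}b^j/j$ and $\langle g_{-b},g_{-\tilde b}\rangle=\sum_{j\ge2}(a)_j(b\tilde b)^j/j!$. Also $\int_0^1b^{j-1}(1-b)^{a-1}db=(j-1)!/(a)_j$. So as $\eta\to0$, both $\langle t,g\rangle$ and $\|g\|_2^2$ tend to
\[
\sum_{j\ge2}\frac{(j-1)!}{j\,(a)_j}=\int_0^1\frac{-\log(1-b)-b}{b}(1-b)^{a-1}\,db=\psi'(a)-\frac1a=s^2 .
\]
By \eqref{cone}, $v\ge s^2$, and hence $v=s^2$.

For $p\ge2$, let $H$ vanish outside its leading $2\times2$ block, which has diagonal entries $h_1,h_2$ and off-diagonal entry $h_3$. Put $\mathcal D=\partial_1\partial_2-\frac14\partial_3^2$ and $f=\mathcal D^2L_H|_{H=0}$. Cayley's identity for symmetric $2\times2$ matrices, which can be checked by direct differentiation, states that
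\[
\mathcal D|I-HK|^{-a}=a(a-\tfrac12)|K|\,|I-HK|^{-a-1}.
\]
Apply it twice, with $K$ the leading block of $\tilde H$. By \eqref{ker},
\[
\langle f,L_{\tilde H}\rangle=a(a+1)(a^2-\tfrac14)|K|^2\ge0,
\]
and in particular $\langle f,1\rangle=0$. On the other hand,
\[
\langle f,t\rangle=-\mathcal D^2\log\{(1+h_1)(1+h_2)-h_3^2\}\big|_{h=0}=-1+\tfrac34<0 .
\]
For $x>0$ we have $\langle t,L_\pi-1\rangle\le\langle t+xf,L_\pi-1\rangle$ for every $\pi$. So $v\le\|t+xf\|_2^2$, which is less than $s^2$ for small $x$.

(b), (c) The limits follow from \eqref{vv} and the expansions preceding \eqref{mom}. The first inequality in \eqref{bounds} comes from taking $b$ constant in \eqref{w}. In general the ratio in \eqref{w} equals
\[
\Big(\sum_{j\ge2}\frac{Eb^j}j\Big)^2\Big/\sum_{j\ge2}\frac{c_j(Eb^j)^2}{y^j},
\]
so the second inequality follows from the Cauchy--Schwarz inequality. Expanding $e^{\xi/4}$ shows that $c_j\ge1/(2j)$, with strict inequality for $j\ge4$. Since $\xi(y)=\sum_{j\ge2}2y^j/j$, the third inequality follows. \hfill$\square$

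\bigskip
\noindent{\bf Proof of Theorem \ref{t3}.}
By Theorem \ref{t1}, the difference tends to zero uniformly if and only if $v/s^2\to1$. By Theorem \ref{t2}, this holds in case (B), fails in case (C), and holds in case (A) exactly when $p=1$. The condition $(p-1)/m\to0$ holds and fails in the same cases. Every subsequence has a further subsequence of one of the three types, so the two conditions are equivalent. \hfill$\square$

\end{document}
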